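# THE LAGRANGE MULTIPLIERS THEOREM IN FRÉCHET SPACES AND THE CRITICAL GROWTH OF THE LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Introduction

Altman [1] obtained tangent directions and Lagrange multipliers for a constraint $Px=0$ in spaces with an increasing sequence of seminorms. One feature of his hypotheses is unusual. The $k$-th seminorm of a solution of the linearized equation is estimated by the seminorm of index $k+p(k)$ of the right-hand side, and the loss $p(k)$ may grow arbitrarily fast. In exchange, the estimate may involve the point $x$ only through $Px$. The Nash–Moser theory makes the opposite choice. There the estimate may contain high seminorms of $x$, as it usually does for differential operators, but the losses must be bounded [6] or stay below a fixed fraction of $k$ [8].

We ask how much of Altman's freedom survives when dependence on the point is admitted. Suppose that the equation $P'(x)h=y$ can be solved near $x_0$ with

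$$\|h\|_k\le C_k\big(\|y\|_{k+p(k)}+\|x-x_0\|_{k+q(k)}\|y\|_{p(0)}\big),$$

where $p\ge1$ and $q\ge0$ are nondecreasing. The answer depends on the product $p(k)q(k)$, and the critical order is $k^2$.

In Sections 1 and 2 we treat tame maps with Lipschitz derivative between spaces with smoothing operators. We prove that tangent directions and multipliers exist if $p(k)q(k)\le k^2/40$ for large $k$. For instance, if the loss in $x$ is bounded, then the loss in $y$ may be any $o(k^2)$, and conversely. In Section 3 we show that both conclusions can fail, even for holomorphic tame maps between nuclear spaces, if $p(k)q(k)\ge k^{2+\varepsilon}$ for large $k$ and one of the two losses eventually dominates the other. Thus, for losses of orders $k^a$ and $k^b$ with $a,b\geq 0$, the multiplier rule is true when $a+b<2$ and false when $a+b>2$. The line $a+b=2$ is only partly settled. The algorithm behind the positive results is given in the Appendix.

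## 1. Tangent directions under two losses of derivatives

Let $X$ and $Y$ be real Fréchet spaces with seminorms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$. We assume that there are linear operators $S_N\colon X\to X$, $N\ge1$, such that for $i\le j$

$$\|S_Nx\|_j\le CN^{j-i}\|x\|_i,\qquad \|x-S_Nx\|_i\le CN^{i-j}\|x\|_j. \tag{1.1}$$

In $Y$ we require only the interpolation inequalities

$$\|y\|_i\le C\|y\|_0^{1-i/j}\|y\|_j^{i/j},\qquad 0\le i<j. \tag{1.2}$$

The constants depend only on $i$ and $j$. Both assumptions hold for the Sobolev norms of smooth functions on a closed manifold. By (1.2), $\|y\|_0=0$ implies $y=0$.

Put $U_0=\{x:\|x-x_0\|_d<r\}$, and let $P\colon U_0\to Y$ be continuous and Gâteaux differentiable. Let $p(k)\ge1$ and $q(k)\ge0$ be nondecreasing sequences of integers. Our hypotheses are the following.

(i) For $x,z\in U_0$, $h\in X$ and $k=0,1,\dots$,

$$\|Px\|_k\le C_k(1+\|x\|_k),\qquad \|P'(x)h\|_0\le C_0\|h\|_0,$$

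$$\|P'(x)h-P'(z)h\|_0\le C_0\|x-z\|_0\|h\|_0 .$$

(ii) For $x\in U_0$ and $y\in Y$ there exists $h\in X$ with $P'(x)h=y$ and

$$\|h\|_k\le C_k\big(\|y\|_{k+p(k)}+\|x-x_0\|_{k+q(k)}\|y\|_{p(0)}\big),\qquad k=0,1,\dots$$

(iii) $p(k)q(k)\le k^2/40$ for all large $k$.

Nothing is assumed about the growth of the constants $C_k$, and $h$ need not depend linearly or continuously on the data. A smooth tame map in the sense of [6] satisfies (i) locally after a shift of the indices in $X$. Such a shift preserves the relation $p(k)q(k)=o(k^2)$. From (i) and the mean value inequality we get

$$\|P(x+v)-Px-P'(x)v\|_0\le C_0\|v\|_0^2\qquad (x,\ x+v\in U_0). \tag{1.3}$$

DEFINITION 1.1. Let $Px_0=0$. An element $h\in X$ is a *tangent direction at* $x_0$ if for all small $t\ne0$ there are $\eta(t)\in X$ such that

$$P(x_0+th+\eta(t))=0\quad\text{and}\quad \|\eta(t)\|_j/t\to0\ \text{ as } t\to0,\ \text{ for every } j.$$

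The definition in [1] requires this limit for one seminorm only.

THEOREM 1.1. *Assume* (1.1), (1.2), (i)–(iii) *and* $Px_0=0$. *Then $h$ is a tangent direction at $x_0$ if and only if $P'(x_0)h=0$.*

*Proof.* Necessity follows from (i) and (1.3). For sufficiency take $x_0=0$ and let $P'(0)h=0$. By (1.3), $\|P(th)\|_0\le Kt^2$ with $K=1+C_0\|h\|_0^2$.

Let $k_0$ be as in the Appendix. Choose numbers $t_k$, $k\ge k_0$, decreasing strictly to $0$, with the following property. For $0<|t|\le t_k$, the pair

$$x=th,\qquad N=(Kt^2)^{-2/k}$$

satisfies $N\ge k$ and the hypotheses of Theorem 1 of the Appendix. For $t_{k+1}<|t|\le t_k$ let $x^*$ be the zero of $P$ given by that theorem, and put $\eta(t)=x^*-th$.

Fix $j$. If $k\ge8(j+p(j)+2)$, then $N^{j+p(j)+1-k/2}\le N^{-3k/8}=(Kt^2)^{3/4}$. Hence

$$\|\eta(t)\|_j/|t|\le4\big(K^{3/4}|t|^{1/2}+k^{-1/2}\|h\|_j\big).$$

Since $k\to\infty$ as $t\to0$, the right-hand side tends to zero. ∎

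THEOREM 1.2. *Assume* (1.1), (1.2) *and* (i)–(iii). *Then $P$ maps every neighborhood of $x_0$ in $U_0$ onto a neighborhood of $Px_0$.*

*Proof.* The hypotheses persist when $U_0$ is shrunk, so it suffices to treat $U_0$. We may take $x_0=0$ and $P0=0$. Put $k=k_0$. The map $x\mapsto Px-y$ satisfies (i) and (ii) with constants $C_j+\|y\|_j$. Therefore one number $N=N(k)\geq1$ in Theorem 1 of the Appendix serves for all $y$ with $\|y\|_{k+p(k)}\le1$. If $\|y\|_{k+p(k)}\le N^{-k/2}$, that theorem, applied at $x=0$, yields a solution of $Px=y$ in $U_0$. ∎

For bounded losses, Theorem 1.2 is the surjectivity part of the Nash–Moser theorem [6], which Ekeland and Séré [4] proved without second derivatives. Ekeland [3] and Ivanov and Zlateva [7] deal with estimates independent of $x$. The closest earlier result is due to Łojasiewicz and Zehnder [8]. They allow $p(k)=q(k)=(\lambda-1)k+\mathrm{const}$ with $\lambda<2$, and they show that $\lambda=2$ is not admissible. Gudayol [5] extended their theorem to approximate inverses. We know of no earlier theorem that admits dependence on $x$ together with a loss $p(k)$ larger than $k$.

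Our results do not contain those of [8] or [1]. On the diagonal $p=q$ the constant in (iii) is worse than that of [8]. The paper [1] needs no smoothing operators, and it solves the linearized equation only for $y=-Px$.

## 2. The Lagrange multipliers theorem

Let $F$ be a real functional on $U_0$. We assume that there is a continuous linear functional $F'(x_0)$ such that, for every $h\in X$,

$$[F(x_0+tz)-F(x_0)]/t\to F'(x_0)h\quad\text{as } t\to0 \text{ and } z\to h \text{ in } X. \tag{2.1}$$

THEOREM 2.1. *Assume* (1.1), (1.2), (i)–(iii) *and* (2.1). *If $Px_0=0$ and $x_0$ is a local minimum point of $F$ on the set $\{x:Px=0\}$, then there is a unique continuous linear functional $l$ on $Y$ such that*

$$F'(x_0)h=l(P'(x_0)h)\qquad\text{for all } h\in X. \tag{2.2}$$

*Proof.* Let $P'(x_0)h=0$, and take $\eta(t)$ from Theorem 1.1. Apply (2.1) with $z=h+\eta(t)/t$. The numerator is nonnegative for small $t$ of either sign, so $F'(x_0)h=0$.

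By (ii), $P'(x_0)$ is onto. Thus (2.2) defines a unique linear functional $l$. There is an index $k$ with $|F'(x_0)h|\le C\|h\|_k$ for all $h$. Choosing $h$ as in (ii), we obtain $|l(y)|\le CC_k\|y\|_{k+p(k)}$. ∎

The passage from tangent directions to multipliers is Lusternik's argument, as in [1].

## 3. Failure of the theorem above the critical order

THEOREM 3.1. *Let $p,q$ be nondecreasing sequences of positive integers such that $p(k)q(k)\ge k^{2+\varepsilon}$ for some $\varepsilon>0$ and all large $k$. Suppose that either $p(k)\le q(k)$ for all large $k$, or $q(k)\le p(k)$ for all large $k$. Then, after $p$ has been increased at finitely many places if necessary, there exist:*

- *nuclear spaces $X,Y$ satisfying* (1.1) *and* (1.2);
- *a smooth tame map $P$ satisfying* (i) *and* (ii) *with $x_0=0$, which extends holomorphically to a complex neighborhood of $0$;*
- *a continuous linear functional $F$ on $X$,*

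*such that $0$ is the only zero of $P$ in $U_0$, while $F(h)\ne0$ for some $h$ with $P'(0)h=0$.*

*Thus the conclusions of Theorems* 1.1 *and* 2.1 *fail. That of Theorem* 1.2 *fails for the map $(F,P)$, although its derivative is bijective throughout $U_0$.*

We use nuclear sequence spaces $X,Z$ over the same countable index set, which has a distinguished element $o$. Their norms have the form $\sum_\nu c_\nu N_\nu^k|x_\nu|$, with $c_\nu>0$ and $N_\nu\ge1$, and they make sense for all real $k\ge0$. Deleting the coordinates with $N_\nu>N$ gives (1.1), and Hölder's inequality gives (1.2). We call $Q$ a *model map* if it has the following properties.

(a) Every coordinate of $Qx$ is a real polynomial in finitely many coordinates of $x$, and $(Qx)_o=x_o$. For complex $x$ with $\|x\|_0<1$ we have $\|Qx\|_k\le C_k\|x\|_k$.

(b) For real $x\in X$ with $\|x\|_0<1/2$, the map $Q'(x)\colon X\to Z$ is bijective.

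(c) If $x\in X$ is real, $\|x\|_0<1/2$, and $Qx$ is a multiple of the unit vector $e_o$, then $x=0$.

By (a), $Q$ is holomorphic on the complex ball $\|x\|_0<1$. For $\|x\|_0<1/2$ and $\|h_i\|_0=1$, Cauchy's formula gives

$$\|Q^{(n)}(x)(h_1,\dots,h_n)\|_k\le C_{n,k}\Big(\|x\|_k+\sum_i\|h_i\|_k\Big).$$

Hence $Q$ is a smooth tame map satisfying (i).

Given $0<\varepsilon<1$ and a constant $K$, write

$$R(k,u)=K(k+1)\Big(\frac{k+1}{u}\Big)^{1+\varepsilon},\qquad 1\le u\le k+1 .$$

In the next two propositions $k$ and $u$ are integers, $K$ depends only on $\varepsilon$, and $\|x\|_0<1/2$.

PROPOSITION 3.2. *For each $0<\varepsilon<1$ there is a model map such that, for all $k\geq0$ and $1\le u\le k+1$,*

$$\|Q'(x)^{-1}y\|_k\le C_k\big(\|y\|_{k+u}+\|x\|_{R(k,u)}\|y\|_0\big).$$

*Proof.* Let $X=Z$ consist of the sequences $x=(\xi_j)_{j\ge1}$ for which all the norms $\|x\|_k=\sum2^{jk}|\xi_j|$ are finite, and let $o=1$. Denote by $v(j)$ the largest power of $2$ dividing $j$, and put

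$$\delta=\tfrac12(1-\varepsilon)(1-2^{-\varepsilon}),\qquad m(j)=\lfloor\delta\,v(j)^{1+\varepsilon}j^{-\varepsilon}\rfloor<j .$$

With the convention $\xi_0=1$, define

$$(Qx)_1=\xi_1,\qquad (Qx)_j=\xi_j-\xi_{j-1}\xi_{m(j)}\quad(j\ge2).$$

Property (a) holds with $C_k=1+2^k$.

To prove (c), let $v$ run over the powers of $2$ not exceeding $j$. Then

$$\sum_{i\le j}m(i)\le\delta\sum_v v\sum_{n\le j/v}n^{-\varepsilon}\le\frac{\delta j^{1-\varepsilon}}{1-\varepsilon}\sum_vv^\varepsilon\le\frac j2 .$$

If $Qx=te_1$, then $\xi_j=t^{w_j}$, where $w_0=0$ and $w_j=1+\sum_{i=2}^jw_{m(i)}$ for $j\geq1$. By induction $w_j\le j$. Since $|t|<1$, we have $|\xi_j|\ge|t|^j$. This is incompatible with $x\in X$ unless $t=0$, in which case $x=0$.

The equation $Q'(x)h=y$ has exactly one solution among all sequences. With $h_0=0$, it satisfies

$$h_j=\sum_{n\le j}g_n\prod_{n<i\le j}\xi_{m(i)},\qquad g_1=y_1,\quad g_n=y_n+\xi_{n-1}h_{m(n)}\quad(n\ge2). \tag{3.1}$$

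All factors in the products have modulus at most $1$, and $\|x\|_0<1/2$. Induction on $j$ therefore gives $|h_j|\le2\|y\|_0$. Consequently,

$$\|g\|_0\le2\|y\|_0,\qquad \|g\|_{k+u}\le\|y\|_{k+u}+2^{k+u+1}\|x\|_{k+u}\|y\|_0. \tag{3.2}$$

Put $\eta=u/(4k+4)$ and $T=8/(\delta\eta^{1+\varepsilon})$, and let $j\ge T$. The interval $((1-\eta)j,j]$ contains a multiple $i$ of a power of $2$ that exceeds $\eta j/2$. For this $i$,

$$m(i)\ge\lfloor\delta\eta^{1+\varepsilon}j/4\rfloor\ge j/T\ge1 .$$

Every term of (3.1) with $n\le(1-\eta)j$ contains the factor $\xi_{m(i)}$. Hence

$$|h_j|\le\sum_{n>(1-\eta)j}|g_n|+|\xi_{m(i)}|\,\|g\|_0 .$$

Let $\sigma=k+1/2$. Since $\sigma/(1-\eta)\le k+u$, we get

$$2^{j\sigma}|h_j|\le\|g\|_{k+u}+2\|x\|_{T\sigma}\|y\|_0\qquad(j\ge T).$$

For $j<T$ we use $|h_j|\le2\|y\|_0$. Now $\|h\|_k\le C\sup_j2^{j\sigma}|h_j|$, and both $T\sigma$ and $k+u$ are at most $R(k,u)$ when $K=128/\delta$. Together with (3.2), this proves the estimate and (b). ∎

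PROPOSITION 3.3. *For each $0<\varepsilon<1$ there is a model map such that, for all $k\geq0$ and $1\le u\le k+1$,*

$$\|Q'(x)^{-1}v\|_k\le C_k\big(\|v\|_{R(k,u)}+\|x\|_{k+u}\|v\|_0\big).$$

*Proof.* We start from repeated squaring. We adjoin many partial derivatives of each square as new coordinates, so that differentiation with respect to an early variable moves only a short way along the scale of weights.

*Step 1. The map.* Put $\rho=2^{1/(1+\varepsilon)}\in(1,2)$. We define variables $y_\nu$ of levels $j=0,1,\dots$ by induction. A variable of level $i$ has weight $\rho^i$, and $|\alpha|$ denotes the total weight of the monomial $y^\alpha$. Let $E_j$ be the set of multi-indices with $|\alpha|<\rho^j$. These involve only variables of level less than $j$. The variables of level $j$ are $y_{j,\alpha}$, $\alpha\in E_j$. Thus $E_0=\{0\}$, and we take $o=(0,0)$.

The cardinality $n_j$ of $E_j$ satisfies $n_j\le((j+1)!)^{\rho^j}$. Indeed, a monomial from $E_j$ has fewer than $\rho^j$ factors. Their levels can be listed in at most $(j+1)^{\rho^j}$ ways. Given the levels, the factors can be chosen in at most $(j!)^{\rho^j}$ ways, by induction. In particular, $\sum2^{-j}\log(2n_j)<\infty$.

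Define polynomials

$$\varphi_{-1}=0,\qquad \varphi_j(y)=\sum_{\alpha\in E_j}y_{j,\alpha}\,y^\alpha+\varphi_{j-1}(y)^2 .$$

The ordinary degree of $\varphi_j$ is at most $2^j$. The sum $a_j$ of its coefficients satisfies $a_0=1$ and $a_j=n_j+a_{j-1}^2\le2n_ja_{j-1}^2$, so $2^{-j}\log a_j$ is bounded. Write $D^\beta=\partial^\beta/\beta!$. There is then a constant $c\ge2$ such that, for complex $y$ with all $|y_\nu|\le1$,

$$\sum_\beta|D^\beta\varphi_j(y)|\le2^{2^j}a_j\le B_j:=e^{c2^j}. \tag{3.3}$$

Define $x=G(y)$ by

$$x_{j,\alpha}=D^\alpha\varphi_j(y),\qquad\alpha\in E_j .$$

At level $j$ this is equivalent to the following identity in auxiliary variables $z$:

$$\sum_{\alpha\in E_j}y_{j,\alpha}(y+z)^\alpha=\sum_{\alpha\in E_j}\big(x_{j,\alpha}-D^\alpha(\varphi_{j-1}^2)(y)\big)z^\alpha. \tag{3.4}$$

Replacing $z$ by $z-y$, we express $y_{j,\alpha}$ through the $x_{j,\beta}$ and the $y_\nu$ of lower level. Thus $G$ is a bijection of the set of all sequences, and its inverse $Q$ has polynomial coordinates.

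*Step 2. The spaces.* Fix $\theta\in(\rho/2,1)$. Let $\psi$ be the continuous function which equals $1$ on $[0,\theta]$, equals $1/2$ on $[1,\infty)$, and is affine in between. Let $\kappa$ be its Lipschitz constant. Put

$$M_j=B_j^4,\qquad N_{j,\alpha}=M_j^{4\psi(|\alpha|/\rho^j)} .$$

Write $[x]_j=\sum_\alpha|x_{j,\alpha}|$, with $[x]_{-1}=0$. The norms of $X$ and $Z$ are, respectively,

$$\|x\|_k=\sum_\nu N_\nu^{k+1}|x_\nu|,\qquad \|y\|_k=\sum_jM_j^k[y]_j .$$

We have $M_j=M_{j-1}^2$ and $M_j^2\le N_{j,\alpha}\le M_j^4$. In particular, $N_\nu\ge M_j$ whenever $\nu$ has level $j$ or $j-1$. Both spaces are nuclear, because $\sum n_j/M_j<\infty$.

*Step 3. Properties* (a) *and* (c). Let $\|x\|_0<1$ and $y=Qx$. Suppose that $|y_\nu|\le1$ at all levels below $j$. For $j\ge1$, consider Leibniz's formula

$$D^\alpha(\varphi_{j-1}^2)=\sum_{\gamma+\gamma'=\alpha}D^\gamma\varphi_{j-1}\,D^{\gamma'}\varphi_{j-1} \tag{3.5}$$

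with $\alpha\in E_j$. One of $\gamma,\gamma'$ has weight less than $\rho^j/2<\rho^{j-1}$. The corresponding factor is therefore a coordinate of $x$ of level $j-1$. By (3.3),

$$\sum_{\alpha\in E_j}|D^\alpha(\varphi_{j-1}^2)(y)|\le2B_{j-1}[x]_{j-1}.$$

The substitution of $z-y$ for $z$ in (3.4) multiplies the sum of the moduli of the coefficients by at most $2^{2^j}$. Hence

$$[y]_j\le B_j^2\big([x]_j+[x]_{j-1}\big)\le B_j^2M_j^{-1}\|x\|_0\le1 .$$

This also holds for $j=0$, where $y_o=x_o$. By induction it holds for all $j$. Its first inequality gives $\|Qx\|_k\le2\|x\|_k$, which proves (a).

If $Qx=te_o$, then $x_{j,0}=\varphi_j(te_o)=t^{2^j}$, while $N_{j,0}=e^{16c2^j}$. So $x\in X$ forces $t=0$. Since $Q$ is injective and $Q0=0$, property (c) follows.

*Step 4. The inverse derivative.* Let $y=Qx$, and recall that all $|y_\nu|\le1$. The only sequence satisfying $Q'(x)h=v$ is $h=G'(y)v$, that is,

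$$h_{j,\alpha}=\sum_\nu(\alpha_\nu+1)\,v_\nu\,D^{\alpha+e_\nu}\varphi_j(y).$$

Here $\nu$ has level at most $j$, and $\alpha_\nu+1\le2^j\le B_j$. Fix $s_0\ge1$ with $\rho(1+\rho^{-s_0})/2\le\theta$, and let $s\ge s_0$ be an integer. Split $h=h'+h''$, where $h'$ collects the terms in which $\nu$ has level greater than $j-s$.

By (3.3), $[h']_j\le B_j^2\sum_{j-s<i\le j}[v]_i$. For these $i$,

$$N_{j,\alpha}^{k+1}B_j^2\le M_j^{4k+5}\le M_i^{2^s(4k+5)} .$$

Therefore

$$\|h'\|_k\le s\,\|v\|_{2^s(4k+5)}. \tag{3.6}$$

Now let $\nu$ have level at most $j-s$. Put $\beta=\alpha+e_\nu$ and $\mu=1+2\kappa\rho^{-s}$. Since $|\beta|-|\alpha|\le\rho^{j-s}$ and $\psi\ge1/2$, we have

$$\psi(|\alpha|/\rho^j)\le\mu\,\psi(|\beta|/\rho^j).$$

If $\beta\in E_j$, then $D^\beta\varphi_j(y)=x_{j,\beta}$ and $N_{j,\alpha}\le N_{j,\beta}^\mu$.

If $\beta\notin E_j$, then $N_{j,\alpha}\le M_j^{2\mu}$. Moreover, $D^\beta$ annihilates every term $y_{j,\alpha'}y^{\alpha'}$ with $\alpha'\in E_j$, so $D^\beta\varphi_j=D^\beta(\varphi_{j-1}^2)$. Expand this derivative as in (3.5). In each term one of the two multi-indices, say $\gamma$, satisfies

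$$|\gamma|\le|\beta|/2<\rho^j(1+\rho^{-s})/2\le\theta\rho^{j-1}.$$

The corresponding factor is $x_{j-1,\gamma}$, and $N_{j-1,\gamma}=M_{j-1}^4=M_j^2$. Thus $N_{j,\alpha}\le N_{j-1,\gamma}^\mu$.

We combine the two cases, using (3.3) and $2B_jB_{j-1}\le B_j^2=M_j^{1/2}$. For each such $\nu$ we obtain

$$\sum_{\alpha\in E_j}N_{j,\alpha}^{k+1}(\alpha_\nu+1)|D^{\alpha+e_\nu}\varphi_j(y)|\le\sum_{\nu'\text{ of level }j\text{ or }j-1}N_{\nu'}^{\mu(k+1)+1/2}|x_{\nu'}| .$$

Multiplying by $|v_\nu|$ and summing over $\nu$ and $j$, we get

$$\|h''\|_k\le2\|x\|_{\mu(k+1)-1/2}\|v\|_0. \tag{3.7}$$

Finally, take the least $s\ge s_0$ with $\rho^s\ge4\kappa(k+1)/u$. Then $\mu(k+1)-1/2\le k+u$. Also $\rho^s\le C(k+1)/u$ and $2^s=\rho^{s(1+\varepsilon)}$, so $2^s(4k+5)\le R(k,u)$ for a suitable $K$. Relations (3.6) and (3.7) give the estimate and (b). ∎

*Proof of Theorem 3.1.* Apply the propositions with $\varepsilon'=\min(\varepsilon,1)/2$ in place of $\varepsilon$.

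Suppose first that $p(k)\le q(k)$ for large $k$. Take $Q$ from Proposition 3.2 and $u=\min(p(k),k+1)$. If $u=p(k)$, then $R(k,u)\le K(k+1)^{2+\varepsilon'}/p(k)$. Otherwise $R(k,u)=K(k+1)$, while $q(k)\ge k^{1+\varepsilon/2}$ for large $k$. In both cases $R(k,u)\le q(k)$ for large $k$. Put $U_0=\{\|x\|_d<1/2\}$, with $d\ge R(k,u)$ for the finitely many remaining $k$. Then $Q$ satisfies (ii) for every $k$.

If $q(k)\le p(k)$ for large $k$, take $Q$ from Proposition 3.3, with $d=0$ and $u=\min(q(k),k+1)$. The same calculation gives $R(k,u)\le p(k)$ for large $k$. Since $p(k)\to\infty$, replacing $p$ by its maximum with a suitable constant changes only finitely many terms and secures (ii) for every $k$.

In either case let $Y=\{y\in Z:y_o=0\}$, and put

$$F(x)=x_o,\qquad Px=Qx-x_oe_o .$$

Then $P$ satisfies (i), and it satisfies (ii) with $h=Q'(x)^{-1}y$. By (c), its only zero in $U_0$ is $0$, which therefore minimizes $F$ under the constraint. For $h=Q'(0)^{-1}e_o$ we have $P'(0)h=0$ and $F(h)=1$. So $h$ is not a tangent direction, and (2.2) is impossible. Finally, $Q(U_0)$ contains no point $te_o$ with $t\neq0$. ∎

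The first counterexample with a growing loss was given in [8], and we claim no novelty for the use of a quadratic recursion. The point of Propositions 3.2 and 3.3 is that either loss can be reduced as far as a single derivative, at a nearly optimal cost in the other.

Taking $u=k+1$ shows that $1/40$ in (iii) cannot be replaced by an arbitrary constant. We have not determined the best constant. Nor have we settled the case $a+b=2$, $a\ne b$, for losses of orders $k^a$ and $k^b$ with large coefficients.

## Appendix

Assume (1.1), (1.2) and (i)–(iii). Here $Px_0=0$ is not required. A translation affects only the constants in (i), so we take $x_0=0$. Increasing $d$, we may suppose that $d\ge q(0)$. Fix $0<r_1<\min(1,r)$ such that $S_Mz\in U_0$ for all $M\ge1$ and all $z$ in

$$V=\{z:\|z\|_d\le r_1\}.$$

Put $\ell=p(0)$. Choose an integer

$$k_0\ge\max\{100,\ 20(\ell+1),\ 2(d+p(d)+2)\}$$

such that the inequality in (iii) holds for $k\ge k_0$.

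For a given $k\ge k_0$ we abbreviate

$$A=k/2,\qquad p=p(k),\qquad m=k+p,\qquad\sigma=\lceil k/3\rceil .$$

A pair $(x,N)$ with $x\in V$ and $N\ge1$ is called *$k$-admissible* if

$$\|Px\|_0\le N^{-A},\qquad\|x\|_m\le N^{m-A},\qquad\text{and, in case } p<k/8,\quad\|x\|_\sigma\le N. \tag{1}$$

For such a pair put

$$N_+=N^{(A+p)/(A-1)},\qquad M=N^{18p/k},\qquad J=\lceil N_+^{A+1}\rceil .$$

One step of the algorithm leads from $z_0=x$ to $x_+=z_J$ by

$$z_{i+1}=z_i-J^{-1}S_{N_+}h_i,\qquad P'(S_Mz_i)h_i=Px, \tag{2}$$

where $h_i$ is supplied by (ii). The right-hand side $Px$ stays fixed during the step.

The ingredients of (2) have the following sources. Linearization at a smoothed point is Nash's device [10], and the rapidly increasing cut-offs are Moser's [9]. Short steps, combined with a gradual increase of the number of controlled seminorms, belong to Altman's diagonal method [1], [2]. Ekeland and Séré [4] likewise replace each Newton step by a nonlinear solution procedure in order to avoid quadratic errors. What matters here is the choice of $M$. It is large enough to compensate for the loss $p(k)$, and its cost is $M^{q(k)}=N^{18p(k)q(k)/k}$.

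LEMMA 1. *For each $k\ge k_0$ there is a number $N(k)$ with the following property. Let $(x,N)$ be $k$-admissible, with $N\ge N(k)$ and $\|x\|_d\le r_1/2$. Then* (2) *is well defined, $N_+\ge4N$, the pair $(x_+,N_+)$ is $k$-admissible, and*

$$\|x_+-x\|_j\le N^{j+p(j)+1-A}+N^{-1/2}\|x\|_j\qquad(j\le k), \tag{3}$$

$$\|x_+-x\|_j\le CN_+^{j-A-1}\quad(j\ge k),\qquad \|Px_+\|_0\le CN_+^{-A-1}. \tag{4}$$

*The constants $C$ may depend on $k$ and $j$, but not on $x$ or $N$. Among the constants $C_j$ in* (i) *and* (ii), *only those with $j\le m$ enter into $N(k)$.*

*Proof.* Put $y=Px$. By (i), (1) and (1.2),

$$\|y\|_j\le CN^{j-A}\qquad(0\le j\le m).$$

For $j\le k$, hypothesis (iii) gives

$$M^{q(j)}\|y\|_\ell\le CN^{9k/20+\ell-k/2}\le CN^{-1}.$$

As long as $z_0,\dots,z_i\in V$, it follows from (ii) and (1.1) that

$$\|h_i\|_j\le C\big(N^{j+p(j)-A}+N^{-1}\|z_i\|_j\big)\qquad(j\le k).$$

The operators $S_{N_+}$ are bounded in each seminorm uniformly in $N_+$, and there are at most $J$ increments, each with the factor $J^{-1}$. The discrete Gronwall inequality therefore gives $\|z_i\|_j\le C(\|x\|_j+N^{j+p(j)-A})$, with $C$ independent of $J$. Hence

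$$\|h_i\|_j+\|z_{i+1}-x\|_j\le C\big(N^{j+p(j)-A}+N^{-1}\|x\|_j\big)\qquad(j\le k). \tag{5}$$

For $j=d$ the right-hand side is at most $C/N$. If $N(k)$ is large, then $z_{i+1}\in V$, and the whole step is defined. Relation (3) also follows from (5) for large $N$.

Take $j=k$ in (5). Since $\|x\|_k\le\|x\|_m\le N^{A+p}$, we get

$$\|h_i\|_k+\|z_i\|_k\le CN^{A+p}=CN_+^{A-1}. \tag{6}$$

By (1.1), this proves the first part of (4), and it also gives

$$\|h_i-S_{N_+}h_i\|_0\le CN_+^{-A-1}. \tag{7}$$

Next we claim that

$$\|z_i-S_Mz_i\|_0\le CN^{-5p}. \tag{8}$$

If $p\ge k/8$, then $A\le4p$, and (6) bounds the left-hand side by $CM^{-k}N^{A+p}\le CN^{-13p}$. If $p<k/8$, then $\sigma+p(\sigma)+1\le A$. In this case (1) and (5) give $\|z_i\|_\sigma\le CN$, and the left-hand side is at most $CM^{-k/3}N=CN^{1-6p}$. Since $p\ge1$, (8) holds in both cases.

We have $S_Mz_i\in U_0$ and $q(0)\le d$. Thus (ii) with index $0$ gives $\|h_i\|_0\le CN^{\ell-A}$. In particular, $\|h_i\|_0\le C$ and $\|h_i\|_0\le CN^{p-A}$. Now

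$$P'(z_i)S_{N_+}h_i=y+\big(P'(z_i)-P'(S_Mz_i)\big)h_i-P'(z_i)(h_i-S_{N_+}h_i).$$

Apply (1.3) to each increment in (2) and sum. The terms $-y/J$ cancel $Px$. By (i), (7) and (8),

$$\|Px_+\|_0\le C\big(N^{-A-4p}+N_+^{-A-1}+J^{-1}\big).$$

Furthermore,

$$(A+1)\frac{A+p}{A-1}=A+1+(p+1)\frac{A+1}{A-1}\le A+4p .$$

So $N^{-A-4p}\le N_+^{-A-1}$, and the second part of (4) follows.

The exponent defining $N_+$ exceeds $1$, so $N_+\ge4N$ for large $N$. By (4), we then have $\|Px_+\|_0\le N_+^{-A}$ and

$$\|x_+\|_m\le N^{m-A}+CN_+^{m-A-1}\le N_+^{m-A},$$

provided that $N(k)$ is large enough. If $p<k/8$, then (3) gives $\|x_+\|_\sigma\le N+1+N^{1/2}\le N_+$. Thus $(x_+,N_+)$ is $k$-admissible. ∎

We enlarge the numbers $N(k)$ so that $8N(k)^{-1/2}\le r_1/4$. In particular, $N(k)\ge16$.

THEOREM 1. *Let $k\ge k_0$ and $N\ge N(k)$. Suppose that*

$$\|x\|_d\le r_1/4,\qquad\|x\|_{k+p(k)}\le N,\qquad\|Px\|_0\le N^{-k/2}.$$

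*Then there is $x^*\in V$ with $Px^*=0$ such that, whenever $j+p(j)+2\le k/2$,*

$$\|x^*-x\|_j\le4\big(N^{j+p(j)+1-k/2}+N^{-1/2}\|x\|_j\big).$$

*Proof.* The pair $(x,N)$ is $k$-admissible. Start with $(x_1,N_1,k_1)=(x,N,k)$. Obtain $(x_{n+1},N_{n+1})$ from $(x_n,N_n)$ by Lemma 1 with the index $k_n$. Put $k_{n+1}=k_n+1$ if the new pair is $(k_n+1)$-admissible and $N_{n+1}\ge N(k_n+1)$. Otherwise put $k_{n+1}=k_n$.

Suppose that $j+p(j)+2\le k_i/2$ at some stage $i$, and put $e=k_i/2-j-p(j)-1\ge1$. Let $D$ be any partial sum of the series $\sum_{n\ge i}\|x_{n+1}-x_n\|_j$, taken over steps already performed. By (3) and $N_{n+1}\ge4N_n$,

$$D\le\tfrac43N_i^{-e}+2N_i^{-1/2}\big(\|x_i\|_j+D\big).$$

Since $N_i\ge16$, it follows that

$$D\le4\big(N_i^{-e}+N_i^{-1/2}\|x_i\|_j\big). \tag{9}$$

With $i=1$ and $j=d$, this gives $\|x_n\|_d\le r_1/4+8N^{-1/2}\le r_1/2$. Hence the process never stops.

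We show that $k_n\to\infty$. Suppose instead that $k_n=k'$ for all large $n$, and put $m'=k'+1+p(k'+1)$. By (4) and the geometric growth of $N_n$,

$$\|Px_n\|_0=O\big(N_n^{-k'/2-1}\big),\qquad\|x_n\|_{m'}=O\big(N_n^{m'-k'/2-1}\big).$$

So the first two conditions for $(k'+1)$-admissibility hold for large $n$. The third is needed only if $p(k'+1)<(k'+1)/8$. In that case $\sigma'=\lceil(k'+1)/3\rceil$ satisfies

$$\sigma'+p(\sigma')+2\le\tfrac{11}{24}(k'+1)+3\le k'/2,$$

because $k'\ge100$. By (9), $\|x_n\|_{\sigma'}$ is bounded, so the third condition also holds for large $n$. Since $N_n\to\infty$, the index must then be raised, which is a contradiction.

Consequently, (9) applies to every $j$ from some stage on, and $x_n$ converges in $X$ to a point $x^*\in V$. Since $P$ is continuous and $\|Px_n\|_0\to0$, we have $\|Px^*\|_0=0$. Hence $Px^*=0$ by (1.2). The asserted estimate is (9) with $i=1$. ∎
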